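# The Last Pivot Determines the Uncertainty of a Stopped Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cholesky decomposition of an $N\times N$ kernel matrix can be stopped after $n$ rows to estimate the log-determinant. We ask how much uncertainty is then left, even for someone who knows the input distribution. For i.i.d. inputs and any bounded kernel, the answer is governed by the last log-pivot $f_N$. The residual variance is at most $(N-n)\mathbb V[f_N]$ and, up to a lower-order term, at least a constant multiple of this. As the pivots approach the noise level, the constant tends to $1/2$, which is optimal. Given the processed rows, the residual is approximately Gaussian, at the Berry–Esseen rate of a sum of $N-n$ independent copies of $f_N$. Both results apply when the variance tends to zero, and they give an instance-wise limit on the precision of every stopping rule. For the RBF kernel on a cube, we deduce that the log-determinant has variance $N^{-1+o(1)}$ and is asymptotically normal.

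**Keywords:** Gaussian Processes, Optimal Stopping, Efron–Stein Inequality, Stein's Method

## 1 Introduction

Fitting a Gaussian process requires the log-determinant of a kernel matrix. The Cholesky decomposition delivers it as a sum of $N$ log-pivots, one per row. Bartels et al. (2021) observed that, for i.i.d. inputs, these addends decrease in conditional expectation. They derived a rule that stops the decomposition early and still guarantees a relative precision. Their guarantee uses a martingale inequality with a margin of order $\sqrt N$, and they name higher precision as a goal.

This raises a question that precedes the design of any rule: after $n$ rows, how uncertain is the log-determinant? Part of the error of a rule comes from not knowing the input distribution. The rest comes from not knowing the remaining inputs, and no rule can remove it. The size of this second part is not obvious. The addends are dependent and have different laws. A large pivot makes later pivots smaller, so their fluctuations might cancel to any degree.

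We show that the cancellation has a simple outcome: **the unprocessed rows behave like $N-n$ independent copies of the last log-pivot**. This holds for the variance, up to a factor that tends to at most two when the pivots are small. It also holds for the rate of normal approximation. Our general results assume nothing about dimension, smoothness or eigenvalue decay. They **do not require the variance to be large**, which matters because for the RBF kernel it tends to zero.

## 2 Problem Setup, Related Work and Background

### 2.1 Problem setup

Let $k$ be a measurable positive semidefinite kernel on $\mathbb X$ with $k(x,x)\le\theta$, and let $\sigma^2>0$. Let $x_1,\dots,x_N$, $N\ge3$, be independent with law $P$. The kernel and $P$ may depend on $N$. Write $\mathbf K_N=[k(x_i,x_j)]_{i,j}$, let $\mathbf L$ be the Cholesky factor of $\mathbf A=\mathbf K_N+\sigma^2\mathbf I$, and put
$$f_j=2\log\mathbf L_{jj},\qquad D_n=\sum_{j\le n}f_j,\qquad \mathcal F_n=\sigma(x_1,\dots,x_n).$$
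Then $D_N=\log\det\mathbf A$. For $0\le n<N$ we study the *residual* and its variance,
$$R_n=D_N-\mathbb E[D_N\mid\mathcal F_n],\qquad s_n^2=\mathbb E R_n^2 .$$
Thus $s_n^2$ is the smallest mean squared error of any estimator that sees $n$ inputs, and $s_0^2=\mathbb V[D_N]$.

### 2.2 Related work

Bartels et al. (2021) bound deviations from above and point to self-bounding inequalities as a possible refinement. These bound the variance by a multiple of $\mathbb E[D_N-N\log\sigma^2]$, which diverges for the RBF kernel. Bartels et al. (2023) give bounds that hold in conditional expectation. Schwarze et al. (2019) bound the variance of random log-minors from above in terms of the condition number. None of these works gives a matching lower bound.

Limit laws are known under structural assumptions. Bai and Silverstein (2004) treat sample covariance matrices built from independent entries. Koltchinskii and Giné (2000) treat the spectrum of $\mathbf K_N/N$ for a fixed kernel, whereas $D_N$ depends on eigenvalues of $\mathbf K_N$ as small as $\sigma^2$. Chatterjee (2019) obtains lower bounds on fluctuations, including those of determinants, for inputs with smooth densities.

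Closest to our Theorem 1 is the reverse Poincaré inequality of Schulte and Trapp (2022) for Poisson functionals. It applies when second differences are dominated by first differences. At a fixed sample size, first differences must be centered and can then cancel almost completely. We therefore use their mechanism one order higher, through an identity for $3\times3$ minors.

Theorem 2 is in the spirit of the second-order Poincaré inequalities of Chatterjee (2009). We use the interpolation of Chatterjee (2008), which Lachièze-Rey and Peccati (2017) extended to the Kolmogorov distance, and a monotonicity argument of Shao and Zhang (2019). Our contribution there is to bound all error terms by the law of the last pivot, for every kernel.

### 2.3 Cholesky decomposition

We have $\mathbf L_{jj}^2=\sigma^2+V(x_j)$, where $V$ is the Gaussian process posterior variance given noisy observations at $x_1,\dots,x_{j-1}$. In terms of the reproducing kernel Hilbert space $\mathcal H$ of $k$,
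$$V(x)=\sup_{0\ne g\in\mathcal H}\frac{g(x)^2}{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i<j}g(x_i)^2}.\tag{1}$$
Hence $0\le f_j-\log\sigma^2\le\log a$, where $a=1+\theta/\sigma^2$.

## 3 Why the Last Pivot Matters

We first describe the idea informally. The determinant is symmetric in the inputs, so any input can be regarded as the last one. Changing $x_i$ then affects $D_N$ only through a leave-one-out pivot, which has the law of $f_N$. The Efron–Stein inequality turns this into an upper bound on the variance.

For a general symmetric function, that bound can be too large by a factor $N$, because it counts an interaction of $q$ inputs $q$ times. We show that the log-determinant has little weight on high-order interactions. Two inputs interact through their squared partial correlation, and the total interaction of an input is controlled by its own pivot. The interaction of three inputs is controlled by products of pair interactions. When the pivots are small, only single inputs and pairs matter. They are counted once and twice, which explains the factor two.

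## 4 Theoretical Justification

### 4.1 Notation

Put $m=N-n$ and $v=\mathbb V[f_N]$, and let $\Phi$ be the standard normal distribution function. The letter $C$ denotes constants that depend only on $a$, at most polynomially. We call $\lambda\in(0,\log a]$ a *pivot bound* if
$$\mathbb P\big(f_N-\log\sigma^2>\lambda\big)\le\lambda^4/N^2 .\tag{2}$$
The choice $\lambda=\log a$ is always allowed. For a fixed continuous kernel on a compact metric space and a fixed $P$, one can let $\lambda\to0$. To see this, cover the support of $P$ by finitely many small balls of positive mass. Each ball contains a constant fraction of the inputs, except with exponentially small probability, and averaging these observations makes $V$ small.

### 4.2 Residual variance

**Theorem 1.** *For every pivot bound $\lambda$ and every $0\le n<N$,*
$$s_n^2\ \le\ m\,v\ \le\ (2+C\lambda)\,s_n^2+C\,\frac mN\,\lambda^2 .$$

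The first inequality is the classical one, and the second is the new statement. If $\lambda\to0$ and $\lambda^2=o(Nv)$, then uniformly in $n$,
$$\big(\tfrac12-o(1)\big)\,(N-n)\,\mathbb V[f_N]\ \le\ s_n^2\ \le\ (N-n)\,\mathbb V[f_N].\tag{3}$$
The constants in (3) do not depend on the kernel or on the noise level. The proof is in Appendix B.

### 4.3 Residual distribution

**Theorem 2.** *For every pivot bound $\lambda$ and every $0\le n<N$,*
$$\mathbb E\,\sup_{u\in\mathbb R}\Big|\mathbb P\big(R_n\le u\,s_n\mid\mathcal F_n\big)-\Phi(u)\Big|\ \le\ \gamma_n:=\frac{C\lambda}{\sqrt{m\,v}} .$$

For a sum of $m$ independent variables with range $\lambda$ and variance $v$, this is the classical Berry–Esseen bound. The scale $s_n$ is deterministic. So when $\gamma_n$ is small, the processed rows move the center of the optimal error bar but hardly affect its width.

The proof, in Appendix C, writes $s_n^2$ as the mean of a weighted sum of products of leave-one-out pivots. Deleting one input at a time shows that this sum is concentrated, and Stein's method then gives the bound.

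### 4.4 Application to stopping rules

**Corollary 3.** *Let $\tau$ be a stopping time and $\hat D$ an $\mathcal F_\tau$-measurable estimate, both of which may depend on $k$ and $P$. If $\mathbb P(|\hat D-D_N|>\varepsilon)\le\delta$, then for every $n<N$ with $s_n>0$,*
$$2\Phi(-\varepsilon/s_n)\;\mathbb P(\tau\le n)\le\delta+2\gamma_n .$$
*Conversely, the estimate $\mathbb E[D_N\mid\mathcal F_n]$ has error above $\varepsilon$ with probability at most $2\Phi(-\varepsilon/s_n)+2\gamma_n$.*

**Proof.** Let $\xi$ be the supremum in Theorem 2. Given $\mathcal F_n$, the variable $D_N$ misses any fixed interval of length $2\varepsilon$ with probability at least $2\Phi(-\varepsilon/s_n)-2\xi$. On $\{\tau\le n\}$, the interval around $\hat D$ is $\mathcal F_n$-measurable. Taking expectations gives the first claim. The second follows directly from Theorem 2. ∎

Thus, when $\gamma_n$ is small, a rule can skip many more than $\varepsilon^2/\mathbb V[f_N]$ rows only with probability about $\delta$. This holds for the given kernel and input law, not merely in the worst case. A relative precision $r$ is covered by taking $\varepsilon=rN\max(|\log\sigma^2|,|\log(\theta+\sigma^2)|)$.

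### 4.5 Application to the RBF and OU kernels

Bartels et al. (2021) experiment with the RBF kernel $\theta e^{-\|x-y\|^2/(2\ell^2)}$ and the Ornstein–Uhlenbeck (OU) kernel $\theta e^{-\|x-y\|/\ell}$.

**Proposition 4.** *Fix $\theta,\sigma,\ell$ and a law $P$ on $[0,1]^d$ whose density is bounded and bounded away from zero. Let $N\to\infty$.*

*(a) For the RBF kernel, $v=N^{-2+o(1)}$, and there is a pivot bound $\lambda=N^{-1+o(1)}$.*

*(b) For the OU kernel, put $\eta=N^{-1/(d+1)}$. Then $v$ lies between constant multiples of $\eta^3$ and $\eta^2$, and there is a pivot bound $\lambda=O(\eta)$.*

The proof is in Appendix D. In both cases (3) holds. The error $\gamma_n$ is $m^{-1/2}N^{o(1)}$ for the RBF kernel and $O((m\eta)^{-1/2})$ for the OU kernel.

In particular, the RBF log-determinant is asymptotically normal with variance $N^{-1+o(1)}$, although the single addend $f_2$ has variance of constant order. For the OU kernel with $d\ge3$, the variance diverges.

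## 5 Examples

The following examples show which parts of the theorems cannot be improved.

**Independent pivots.** Let $P$ be non-atomic, let $k(x,y)=0$ for $x\ne y$, and let $k(x,x)\in\{0,\theta\}$. The pivots are then i.i.d. and two-valued, so $s_n^2=mv$. The largest atom of the binomial law shows that the rate in Theorem 2 is attained.

**The factor two.** Let $P$ be uniform on $\lfloor\sqrt N\rfloor$ points and $k(x,y)=\theta\,\mathbf 1\{x=y\}$. Then
$$f_N-\log\sigma^2=\log\Big(1+\frac1{M+\sigma^2/\theta}\Big),$$
where the binomial variable $M$ counts earlier copies of $x_N$. Hence $v\asymp N^{-3/2}$, and $\lambda=2N^{-1/2}$ is a pivot bound for large $N$. By symmetry, $\mathbb E[D_N\mid x_1]$ is constant, so (6) below gives $Nv\ge2s_0^2$. Together with (3), this yields $Nv/s_0^2\to2$.

**The boundary of normality.** Take the same kernel on two equally likely points. Then $\lambda=3/N$ is a pivot bound for large $N$, and $Nv\asymp\lambda^2$. With $B$ binomial,
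$$D_N-N\log\sigma^2=\log\big(1+(a-1)B\big)+\log\big(1+(a-1)(N-B)\big).$$
After centering and multiplication by $N$, this converges in law to $1-\chi_1^2$. So $Nv\ge c\lambda^2$ for a fixed $c>0$ does not suffice for normality.

**The role of the noise.** Take the linear kernel on $\mathbb R^{N/2}$, with inputs that are zero or uniform on the unit sphere with equal probability. As $\sigma\to0$, the quantity $(D_N-N\log\sigma^2)/\log a$ tends to $\min(B,N/2)$, with $B$ binomial. This limit has an atom of mass at least $1/2$, while $\log a/\sqrt{Nv}$ is of order $N^{-1/2}$. Hence the constant in Theorem 2 must depend on $a$.

## 6 Conclusion

### 6.1 Summary

For any bounded kernel and i.i.d. inputs, we determined the uncertainty that remains when a Cholesky decomposition is stopped. Once $(N-n)\mathbb V[f_N]$ is large compared with the squared pivot bound, it gives the residual variance up to a constant factor, and the residual is nearly Gaussian. This limits the precision of every stopping rule.

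### 6.2 Future work

We have not optimized the dependence of $C$ on $a$, and our constants are too large for numerical use at small noise. We do not know whether the additive term in Theorem 1 can be removed. The converse in Corollary 3 uses knowledge of $P$, and we have not determined when a rule without this knowledge can match it.

## Appendix A. Background Material

Write $x=(x_1,\dots,x_N)$ and $[N]=\{1,\dots,N\}$. Let $\mathbb E_i$ integrate out $x_i$, and put $\partial_i=\mathrm{id}-\mathbb E_i$. These operators are commuting orthogonal projections in $L^2$. Every square-integrable $g$ has the orthogonal Hoeffding decomposition
$$g=\sum_{T\subseteq[N]}g_T,\qquad g_T=\prod_{i\in T}\partial_i\prod_{i\notin T}\mathbb E_i\;g .$$
If $g^{(i)}$ does not depend on $x_i$, the inequality of Efron and Stein (1981) reads
$$\mathbb V[g]\le\sum_i\mathbb E(\partial_ig)^2\le\sum_i\mathbb E\big(g-g^{(i)}\big)^2 .\tag{4}$$
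If $\mathbb E_je_j=0$ for all $j\in J$, then $e_j=\partial_je_j$, and therefore
$$\mathbb E\Big(\sum_{j\in J}e_j\Big)^2=\sum_{i,j\in J}\mathbb E[\partial_je_i\;\partial_ie_j]\le\sum_{i,j\in J}\mathbb E(\partial_ie_j)^2 .\tag{5}$$

Let $x'$ be an independent copy of $x$. Let $\Delta_ig$ be $g$ minus its value with $x_i$ replaced by $x_i'$. Then $\mathbb E[\Delta_ig\,\Delta_i\tilde g]=2\,\mathbb E[\partial_ig\;\tilde g]$.

Finally, we use Lemma 2.3 of Chen et al. (2011). For each $u$ there is a bounded Lipschitz function $\varphi$ with
$$\varphi'(w)-w\varphi(w)=\mathbf 1\{w\le u\}-\Phi(u),$$
such that $|\varphi'|\le1$, $|w\varphi(w)|\le1$, and $w\varphi(w)$ is increasing. At $w=u$ we define $\varphi'$ by this equation.

## Appendix B. Proof of Theorem 1

For a finite index set $S$, let $F(S)=\log\det(\mathbf I+\mathbf K_S/\sigma^2)$. For distinct $i,j,k\in S$ define
$$p_i^S=F(S)-F(S\setminus i),\qquad h_{ij}^S=p_i^{S\setminus j}-p_i^S,\qquad t_{ijk}^S=h_{ij}^{S\setminus k}-h_{ij}^S .$$
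Set $h$ and $t$ to zero when indices coincide. We omit $S$ when it is clear from the context, and by default $S=[N]$.

Then $F=D_N-N\log\sigma^2$, and each $p_i$ has the law of $f_N-\log\sigma^2$. Put
$$p_*=\max_ip_i,\qquad y_i=\sum_jh_{ij}^2,\qquad H=\mathbb E\sum_iy_i=N(N-1)\,\mathbb Eh_{12}^2 .$$
By (2), $\mathbb Ep_1^2\le C\lambda^2$ and $\mathbb P(p_*>\lambda)\le\lambda^4/N$.

Let $w_q=\sum_{|T|=q}\mathbb EF_T^2$ for $q\ge1$, so that $s_0^2=\sum_qw_q$. With $(q)_b=q(q-1)\cdots(q-b+1)$, symmetry gives
$$Q_b:=(N)_b\,\mathbb E(\partial_1\cdots\partial_bF)^2=\sum_q(q)_b\,w_q,\qquad b=1,2,3 .$$
Terms that do not depend on $x_i$ vanish under $\partial_i$. Hence
$$\partial_1F=\partial_1p_1,\qquad \partial_1\partial_2F=-\partial_1\partial_2h_{12},\qquad \partial_1\partial_2\partial_3F=\partial_1\partial_2\partial_3t_{123}.$$

**Proof of Theorem 1.** Splitting the variance of $p_1$ gives
$$Nv=Q_1+N\,\mathbb V[\mathbb E_1p_1]\ \ge\ \sum_qq\,w_q .\tag{6}$$
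Apply (4) to $\mathbb E_1p_1$, using $\partial_jp_1=-\partial_jh_{1j}$. By Lemma 7 below,
$$\mathbb V[\mathbb E_1p_1]\le(N-1)\,\mathbb E(\mathbb E_1h_{12})^2\le C\lambda^2/N .\tag{7}$$

Next we bound $H$. The decomposition $h_{12}=\partial_1\partial_2h_{12}+\mathbb E_1h_{12}+\partial_1\mathbb E_2h_{12}$ is orthogonal, so Lemma 7 gives $H\le Q_2+C\lambda^2$. For every integer $M\ge3$ we have $(q)_2\le M^2+(q)_3/(M-2)$. With Lemma 6 and $\lambda\le\log a$,
$$H\le M^2s_0^2+\frac{C_1H}{M-2}+C\lambda^2 ,$$
where $C_1$ depends only on $a$. Choosing $M\ge2C_1+2$ absorbs the middle term:
$$H\le C(s_0^2+\lambda^2)\le C(Nv+\lambda^2).\tag{8}$$

Since $q\le2+(q)_3/6$ for all $q\ge1$, we obtain
$$\begin{aligned}Nv&\le Q_1+C\lambda^2&&\text{(by (6) and (7))}\\&\le2s_0^2+Q_3/6+C\lambda^2\\&\le(2+C\lambda)s_0^2+C\lambda^2&&\text{(by Lemma 6 and (8)).}\end{aligned}$$

Finally, $s_n^2=\sum_qw_q\pi_q$, where $\pi_q$ is the probability that a uniform $q$-subset of $[N]$ meets $\{n+1,\dots,N\}$. As $m/N\le\pi_q\le qm/N$,
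$$\frac mNs_0^2\le s_n^2\le\frac mNQ_1\le mv .$$
The last two displays prove the theorem. ∎

**Lemma 5 (Differences of the log-determinant).** *For every $S$ and all inputs:*

*(a) $0\le p_i\le\log a$ and $0\le h_{ij}=h_{ji}\le\log a$.*

*(b) $\sum_jh_{ij}\le a^2p_i$. Consequently $\|h\|_{\rm op}\le a^2p_*$ and $y_i\le a^4p_*^2$.*

*(c) $|t_{ijk}|\le2a^3\big(\sqrt{h_{ij}h_{ik}h_{jk}}+h_{ij}h_{ik}+h_{ij}h_{jk}+h_{ik}h_{jk}\big)$.*

**Proof.** Let $G=(\mathbf I+\mathbf K_S/\sigma^2)^{-1}$. Then $0\prec G\preceq\mathbf I$ and $G_{ii}\ge1/a$. Jacobi's identity for complementary minors states that $F(S\setminus T)-F(S)=\log\det G_{T,T}$. With $\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$, it gives
$$p_i=-\log G_{ii},\qquad h_{ij}=-\log(1-\rho_{ij}^2).$$
Together with $h_{ij}\le p_i^{S\setminus j}$, this proves (a). It also shows that $1-\rho_{ij}^2\ge1/a$, whence $\rho_{ij}^2\le h_{ij}\le a\rho_{ij}^2$.

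Since $G^2\preceq G$,
$$\sum_{j\ne i}\rho_{ij}^2\le a\,\frac{(G^2)_{ii}-G_{ii}^2}{G_{ii}}\le a(1-G_{ii})\le a\,p_i .$$
This proves (b), because the norm of a symmetric matrix is at most its largest absolute row sum.

For (c), write $\rho_1,\rho_2,\rho_3$ for $\rho_{ij},\rho_{ik},\rho_{jk}$, and put
$$X=(1-\rho_1^2)(1-\rho_2^2)(1-\rho_3^2),\qquad Y=1-\rho_1^2-\rho_2^2-\rho_3^2+2\rho_1\rho_2\rho_3 .$$
Jacobi's identity gives $h_{ij}^{S\setminus k}=\log\big((1-\rho_2^2)(1-\rho_3^2)/Y\big)$, so $t_{ijk}=\log(X/Y)$. By (a), both $X$ and $Y$ are at least $a^{-3}$. Hence $|t_{ijk}|\le a^3|X-Y|$, and
$$X-Y=\rho_1^2\rho_2^2+\rho_1^2\rho_3^2+\rho_2^2\rho_3^2-\rho_1^2\rho_2^2\rho_3^2-2\rho_1\rho_2\rho_3 .$$
The claim follows from $\rho_{ij}^2\le h_{ij}$. ∎

**Lemma 6 (Triples are dominated by pairs).** *$Q_3\le C\lambda H+C\lambda^2$.*

**Proof.** By Lemma 5,
$$\sum_{i,j,k}t_{ijk}^2\le C\Big(\operatorname{tr}h^3+\sum_iy_i^2\Big)\le Cp_*\sum_iy_i .$$
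Take expectations and split according to whether $p_*\le\lambda$. The exceptional event has probability at most $\lambda^4/N$, and on it the right side is at most $CN$. Thus $Q_3\le\mathbb E\sum t_{ijk}^2\le C\lambda H+C\lambda^4$, and $\lambda^4\le C\lambda^2$. ∎

**Lemma 7 (Averaging over one input).** *$\mathbb E(\mathbb E_1h_{12})^2\le C\lambda^2/N^2$.*

**Proof.** Add an independent input $x_0$ and work in $S=\{0,\dots,N\}$. Given the other inputs, $x_0$ and $x_1$ are i.i.d., so the quantity to be bounded equals $\mathbb E\big[h_{12}^{S\setminus0}\,h_{02}^{S\setminus1}\big]$.

Lemma 5(a,c) implies $h_{ij}^{S\setminus k}\le C(h_{ij}+h_{ik}h_{jk})$. Therefore
$$h_{12}^{S\setminus0}\,h_{02}^{S\setminus1}\le C\,(h_{02}h_{12}+h_{01}h_{12}+h_{01}h_{02}).$$
By exchangeability and Lemma 5(b), each of the three products has expectation at most
$$\frac{\mathbb E\big(\sum_jh_{2j}\big)^2}{N(N-1)}\le\frac{a^4\,\mathbb E(p_2^S)^2}{N(N-1)} .$$
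Finally, $p_2^S\le p_2^{[N]}$ because $h\ge0$, and $\mathbb E(p_2^{[N]})^2\le C\lambda^2$. ∎

## Appendix C. Proof of Theorem 2

Write $R=R_n$, $s=s_n$ and $J=\{n+1,\dots,N\}$. Sums over $j$ range over $J$ unless stated otherwise. The theorem is trivial unless $mv$ exceeds a large multiple of $\lambda^2$. By Theorem 1 and (8), we may therefore assume
$$\lambda^2\le mv\le Cs^2,\qquad H\le CNv .\tag{9}$$

Define
$$\Psi=\sum_{T:\,T\cap J\ne\emptyset}\frac{F_T}{|T\cap J|},\qquad\text{so that}\qquad\sum_j\partial_j\Psi=R .$$
For nonempty $U\subseteq J$, put $\omega_U=1\big/\big(|U|\binom m{|U|}\big)$. If $U_0\subseteq J$ has $q\ge1$ elements, then
$$\sum_{U\supseteq U_0}\omega_U=\sum_{i=q}^m\frac{\binom iq}{i\binom mq}=\frac1q .$$
Let $x^U$ agree with $x$ on $[n]\cup U$ and with $x'$ elsewhere. Comparing Hoeffding components gives
$$\partial_j\Psi=\sum_{U\ni j}\omega_U\,\mathbb E\big[(\partial_jF)(x^U)\mid x\big],\qquad\sum_{U\ni j}\omega_U=1 .\tag{10}$$

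Put $\alpha_j=\Delta_j\Psi$ and $\beta_j=\Delta_jF$, and define
$$c_j=\partial_j\Psi\;\partial_jF,\qquad b_j=\mathbb E\big[|\alpha_j|\beta_j\mid x\big],\qquad\Theta=\tfrac12\sum_j\mathbb E[\alpha_j\beta_j\mid x].$$

**Proof of Theorem 2.** Expanding the product gives $\mathbb E[\alpha_j\beta_j\mid x]=c_j+\mathbb E_jc_j$. Hence
$$\Theta=\sum_jc_j-\tfrac12\sum_j\partial_j\mathbb E[\alpha_j\beta_j\mid x].$$
Exchanging $x_j$ and $x_j'$ shows that $\mathbb E_jb_j=0$, so $b_j=\partial_jb_j$. Lemmas 9 and 10 now give
$$\mathbb E|\Theta-s^2|+2\,\mathbb E\Big|\sum_jb_j\Big|\le C\lambda\sqrt{mv}.$$
The bound in Lemma 8 does not depend on $u$. Taking its expectation and using $mv\le Cs^2$ proves the theorem. ∎

**Lemma 8 (Stein bound).** *For every $u$,*
$$\big|\mathbb P(R\le us\mid\mathcal F_n)-\Phi(u)\big|\le s^{-2}\,\mathbb E\Big[|\Theta-s^2|+2\Big|\sum_jb_j\Big|\ \Big|\ \mathcal F_n\Big].$$

**Proof.** All expectations in this proof are conditional on $\mathcal F_n$. Let $W=R/s$, so that $\Delta_jW=\beta_j/s$. With $\varphi$ from Appendix A,
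$$\mathbb E[W\varphi(W)]=\frac1s\sum_j\mathbb E[\partial_j\Psi\;\varphi(W)]=\frac1{2s}\sum_j\mathbb E[\alpha_j\,\Delta_j\varphi(W)].$$
The function $\chi(w)=w\varphi(w)-\mathbf 1\{w\le u\}$ is nondecreasing and bounded by $2$ in absolute value. It satisfies $|\varphi'(w)-\varphi'(\tilde w)|\le|\chi(w)-\chi(\tilde w)|$. Therefore
$$\big|\Delta_j\varphi(W)-\varphi'(W)\,\Delta_jW\big|\le\Delta_jW\;\Delta_j\chi(W).$$
It follows that
$$\big|\mathbb E[\varphi'(W)-W\varphi(W)]\big|\le\mathbb E\Big|1-\frac\Theta{s^2}\Big|+\frac1{2s^2}\sum_j\mathbb E\big[|\alpha_j|\beta_j\,\Delta_j\chi(W)\big].$$
By the exchange of $x_j$ and $x_j'$, the last term equals $s^{-2}\,\mathbb E\big[\chi(W)\sum_jb_j\big]$. ∎

**Lemma 9 (Concentration of the main term).** *$\mathbb E\big|\sum_jc_j-s^2\big|\le C\lambda\sqrt{mv}$.*

**Proof.** First, $\mathbb E\sum_jc_j=\mathbb E[RF]=s^2$. Put $\mu=\mathbb Ep_1\le C\lambda$ and $z_j=p_j-\mu$. Then $\partial_jF=z_j-\mathbb E_jz_j$. Here $\|\partial_jF\|_2\le\|z_j\|_2=\sqrt v$, and $\|\mathbb E_jz_j\|_2\le C\lambda/\sqrt N$ by (7).

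For a given $U$, let primes on $z,h,y,p_*$ denote evaluation at $x^U$, and define $\Gamma_U=\sum_{j\in U}z_jz_j'$. By (10) and the Cauchy–Schwarz inequality,
$$\sum_jc_j=\sum_U\omega_U\,\mathbb E[\Gamma_U\mid x]+\mathcal E,\qquad\mathbb E|\mathcal E|\le Cm\lambda\sqrt{v/N}\le C\lambda\sqrt{mv}.\tag{11}$$

We bound $\mathbb V[\Gamma_U]$ by (4). Delete one input from each configuration that contains it, keeping $\mu$ fixed, and drop its own term if its index lies in $U$. Deleting $x_i$ turns $z_j$ into $z_j+h_{ij}$. For a shared input, $i\in[n]\cup U$, the value of $\Gamma_U$ therefore decreases by
$$z_iz_i'\,\mathbf 1\{i\in U\}-\sum_{j\in U}\big(h_{ij}z_j'+h_{ij}'z_j+h_{ij}h_{ij}'\big).$$
For $i\in J\setminus U$, deleting $x_i$ produces only the term $-\sum_{j\in U}h_{ij}z_j'$. Deleting $x_i'$ produces only the term $-\sum_{j\in U}h_{ij}'z_j$.

Let $\Lambda=\max(\mu,p_*,p_*')$. We have $|z_j|,|z_j'|\le\Lambda$, and Lemma 5(b) gives $\|h\|_{\rm op},\|h'\|_{\rm op}\le C\Lambda$. Moreover,
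$$\sum_{i=1}^N\Big(\sum_{j\in U}h_{ij}h_{ij}'\Big)^2\le\sum_{i=1}^Ny_i'\sum_{j\in U}h_{ij}^2\le C\Lambda^2\sum_{j\in U}y_j .$$
So the sum of all squared changes is at most
$$C\Lambda^2\sum_{j\in U}\big(z_j^2+z_j'^2+y_j\big).$$
This expression never exceeds $C|U|$, and $\Lambda\le C\lambda$ outside an event of probability $2\lambda^4/N$. By (9),
$$\mathbb V[\Gamma_U]\le C|U|\lambda^2\big(v+H/N+\lambda^2/N\big)\le C|U|\lambda^2v .$$
Finally, $\sum_U\omega_U\sqrt{|U|}=\sum_{i=1}^mi^{-1/2}\le2\sqrt m$. Together with (11), this proves the claim. ∎

**Lemma 10 (The centered terms).** *Let $\psi$ be the identity or the absolute value, and let $e_j=\partial_j\mathbb E[\psi(\alpha_j)\beta_j\mid x]$. Then $\mathbb E\big(\sum_je_j\big)^2\le C\lambda^2mv$.*

**Proof.** The variable $\beta_j$ is the difference of two nonnegative variables with the law of $p_1$. Thus $|\beta_j|\le\log a$, and (2) gives $\mathbb E(|\beta_j|-\lambda)_+\le C\lambda^4/N^2$. By (10), $\alpha_j$ is a convex combination of conditional expectations of $\beta_j$, so it satisfies the same two bounds. Hence, for $\zeta\in\{\alpha_j,\beta_j\}$ and any random variable $0\le Z\le C$,
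$$\mathbb E[\zeta^2Z]\le\lambda^2\,\mathbb EZ+C\lambda^4/N^2 .\tag{12}$$

We now apply (5). For the diagonal terms, $\mathbb E\beta_j^2\le2v$ and (12) give
$$\mathbb Ee_j^2\le\mathbb E[\alpha_j^2\beta_j^2]\le2\lambda^2v+C\lambda^4/N^2 .$$
For $i\ne j$, Jensen's inequality and the exchange of $x_i$ and $x_i'$ give
$$\mathbb E(\partial_ie_j)^2\le\tfrac12\,\mathbb E\big(\Delta_i(\psi(\alpha_j)\beta_j)\big)^2\le\mathbb E\big[\alpha_j^2(\Delta_i\beta_j)^2\big]+\mathbb E\big[\beta_j^2(\Delta_i\alpha_j)^2\big].$$
The Hoeffding components of $\Psi$ are no larger than those of $F$, so
$$\mathbb E(\Delta_i\alpha_j)^2\le\mathbb E(\Delta_i\beta_j)^2=4\,\mathbb E(\partial_i\partial_jF)^2\le\frac{4H}{N(N-1)} .$$
Using (12) and summing over $i,j\in J$, we obtain the bound $C\lambda^2m\,(v+H/N+\lambda^2/N)$. By (9), this is at most $C\lambda^2mv$. ∎

## Appendix D. Proof of Proposition 4

In this appendix, constants may also depend on $\theta,\sigma,\ell,d$ and $P$, and $N$ is large. Let $V$ be the posterior variance given $x_1,\dots,x_{N-1}$. Then $f_N-\log\sigma^2=\log(1+V(x_N)/\sigma^2)$. Since $v\le\mathbb Ep_1^2\le C\lambda^2$, the upper bounds on $v$ follow from the pivot bounds.

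### D.1 The RBF kernel

*Polynomial approximation.* For $z\in\mathbb C^d$, the function $k(z,\cdot)$ has squared norm $\theta e^{2|\operatorname{Im}z|^2/\ell^2}$ in the complexification of $\mathcal H$. Hence $V$, and every $g$ in the unit ball of $\mathcal H$, extend to entire functions bounded by $Ce^{C|z|^2}$.

Put $q=\lceil10\log N/\log\log N\rceil$. By Cauchy's estimate at radius $\sqrt q$, such a function differs from its Taylor polynomial of degree $q$ by at most
$$Ce^{Cq}\big(|x|/\sqrt q\big)^q\le N^{-2}\qquad\text{for }|x|\le(\log N)^{1/4}.\tag{13}$$

Split the cube into $(4dq^2)^d$ equal cells. By the Markov brothers' inequality, every polynomial $\pi$ of degree at most $q$ satisfies $|\pi|\ge\frac12\|\pi\|_\infty$ on some cell. Here the norm is the supremum over the cube.

*The pivot bound.* Let $\mathcal G$ be the event that every cell contains at least $cNq^{-2d}$ of the first $N-1$ inputs. For small $c$, Chernoff's bound gives $\mathbb P(\mathcal G)\ge1-e^{-\sqrt N}$. On $\mathcal G$ we have $\|\pi\|_\infty^2\le Cq^{2d}N^{-1}\sum_{i<N}\pi(x_i)^2$. By (13), every $g$ with $\|g\|_{\mathcal H}=1$ then satisfies
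$$\|g\|_\infty^2\le\frac{Cq^{2d}}N\Big(1+\sigma^{-2}\sum_{i<N}g(x_i)^2\Big).$$
So (1) gives $V\le Cq^{2d}/N$ on the cube, and $\lambda=Cq^{2d}/N$ is a pivot bound.

*The lower bound on $v$.* Fix $\epsilon\in(0,1)$ and inputs in $\mathcal G$. Let $\bar V=\int V\,dP$, and suppose that
$$\int(V-\bar V)^2\,dP\le N^{-2-2\epsilon}.$$
Let $\pi$ be the Taylor polynomial of $V-\bar V$. By (13) and the cell property, $\|\pi\|_\infty\le Cq^dN^{-1-\epsilon}$.

Put $\varrho=(\log N)^{\epsilon/20}$ and $x_*=(\varrho,0,\dots,0)$. Chebyshev's bound on the growth of polynomials, applied along the first axis, gives
$$|\pi(x_*)|\le(4\varrho)^q\|\pi\|_\infty\le N^{-1-\epsilon/2+o(1)}.$$
Using (13) again, we get $V(x_*)\le Cq^{2d}/N$. On the other hand, taking $g=k(x_*,\cdot)$ in (1) gives
$$V(x_*)\ge\frac{\theta}{1+(a-1)\,N\,e^{-(\varrho-1)^2/\ell^2}} .$$
This is a contradiction, because $e^{(\varrho-1)^2/\ell^2}$ grows faster than every power of $\log N$.

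Thus, on $\mathcal G$, the conditional variance of $V(x_N)$ exceeds $N^{-2-2\epsilon}$. The map $y\mapsto\log(\sigma^2+y)$ has derivative at least $1/(\theta+\sigma^2)$ on $[0,\theta]$. Hence $v\ge cN^{-2-2\epsilon}$, and $\epsilon$ was arbitrary. ∎

### D.2 The OU kernel

*The pivot bound.* Note that $N\eta^d=1/\eta$. Except with probability $e^{-c/\eta}$, at least $c/\eta$ of the other inputs lie within distance $\eta$ of $x_N$. The average of their observations predicts the process at $x_N$ with mean squared error at most $2\theta\eta/\ell+\sigma^2\eta/c$. Hence $\lambda=C\eta$ is a pivot bound.

*The lower bound on $v$.* Let $\Sigma$ be the posterior covariance given $x_3,\dots,x_N$. The space $\mathcal H$ is the Sobolev space of order $(d+1)/2$, with an equivalent norm (Wendland, 2005, Chapter 10). A smooth bump $g$ of height one and width $\eta$ centered at $x_1$ therefore satisfies
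$$\|g\|_{\mathcal H}^2\le C/\eta,\qquad\mathbb E\sum_{i\ge3}g(x_i)^2\le C/\eta .$$
By (1) and Markov's inequality, $\Sigma(x_1,x_1)\ge c_0\eta$ with probability at least $1/2$.

Conditioning reduces the variance of an increment of the process, so
$$2\,\Sigma(x_1,x_2)\ge\Sigma(x_1,x_1)-2\theta\|x_1-x_2\|/\ell .$$
Thus $\Sigma(x_1,x_2)\ge c_0\eta/4$ with probability at least $c\eta^d$.

Up to sign, $\rho_{12}$ in Lemma 5 is the correlation of the noisy observations at $x_1$ and $x_2$ given the others. Hence $h_{12}\ge\rho_{12}^2\ge\Sigma(x_1,x_2)^2/(\theta+\sigma^2)^2$, and
$$H\ge cN^2\eta^{d+4}=cN\eta^3 .$$
Since $\lambda^2=o(N\eta^3)$, inequality (8) gives $v\ge c\eta^3$. ∎
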